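\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}

\begin{document}
\title{Quantum symmetry certification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given copies of an unknown $d$-dimensional mixed state and a known group $\Gamma$ of unitary and antiunitary operators, we wish to decide whether the state is $\Gamma$-invariant or $\eps$-far in trace distance from all invariant states. We determine the copy complexity for every $\Gamma$, up to universal constants. If $\Gamma$ is unitary, it is $\Theta(b/\eps^2)$, where $b$ is the codimension of a largest common eigenspace. Otherwise it is $\Theta(d/\eps^2+D^{3/5}/\eps^{8/5})$, where $D$ is the dimension of the space of invariant observables. Thus time reversal is polynomially harder to test than any unitary symmetry, even with unrestricted measurements. We also show that membership in an arbitrary linear subspace of Hermitian matrices can be tested with $O(d/\eps^2+d^{5/4}/\eps^{3/2})$ copies.
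\end{abstract}

\section{Introduction}

The intended output of a quantum device is often unknown to the person checking it. A simulator, for instance, is built to prepare states that nobody can compute. Usually one does know which symmetries the output should have: it should commute with a conserved charge, or be unchanged by translations or by time reversal. Checking this is a certification problem whose null hypothesis may have order $d^2$ free parameters.

B\u{a}descu, O'Donnell, and Wright~\cite{BOW19} showed that free parameters need not be expensive. With $O(d/\eps^2)$ copies, their algorithms test in trace distance whether a state is maximally mixed, whether it is diagonal, and whether two unknown states $\rho,\sigma$ are equal. All three are symmetry tests. The first group is $\mathrm{U}(d)$, the second is its diagonal subgroup, and the third exchanges the summands of $\frac12(\rho\oplus\sigma)$. The third result is surprising, because classically an unknown reference raises the sample complexity from $d^{1/2}$ to $d^{2/3}$.

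By Wigner's theorem, a quantum symmetry may also be antiunitary. Such a symmetry cannot be applied to a copy of the state, so one cannot simply run the equality test on the state and its image. Can every symmetry nevertheless be tested with $O(d/\eps^2)$ copies? If not, which features of the group determine the cost?

\subsection{Our results}

A \emph{symmetry group} is a closed group $\Gamma$ of unitary and antiunitary operators on $\C^d$, $d\ge2$. A Hermitian matrix $A$ is \emph{invariant} if $gAg^{-1}=A$ for all $g\in\Gamma$. Let $n(\Gamma,\eps)$ be the number of copies needed to distinguish, with success probability $2/3$, invariant states from states at trace distance more than $\eps$ from every invariant state. All measurements are allowed.

\begin{theorem}\label{thm:main}
There is a universal $\eps_0>0$ such that the following holds for every symmetry group $\Gamma$ and every $0<\eps\le\eps_0$, with universal implied constants.
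\begin{enumerate}
\item If $\Gamma$ consists of unitaries, then $n(\Gamma,\eps)=\Theta(b/\eps^2)$, where $d-b$ is the largest dimension of a subspace on which every $g\in\Gamma$ acts as a scalar.
\item If $\Gamma$ contains an antiunitary, then
\[
n(\Gamma,\eps)=\Theta\Bigl(\frac d{\eps^2}+\frac{D^{3/5}}{\eps^{8/5}}\Bigr),
\]
where $D$ is the real dimension of the space of invariant Hermitian matrices.
\end{enumerate}
\end{theorem}

At constant $\eps$, then, $O(d)$ copies suffice exactly when $\Gamma$ is unitary or $D=O(d^{5/3})$. Testing whether a density matrix is real takes $\Theta(d^{6/5})$ copies. Testing whether a state of $\log_2d$ qubits is real and also commutes with Hamming weight takes $\Theta(d^{6/5}/\log^{3/10}d)$ copies, since there $D=\Theta(d^2/\sqrt{\log d})$.

Invariance is a linear condition on the state. Our second result treats all linear conditions, including those, such as $\rho$ being equal to its partial transpose, that do not come from any positive map.

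\begin{theorem}\label{thm:linear}
Let $L$ be any real subspace of the $d\times d$ Hermitian matrices, and let $0<\eps\le1$. Then $O(d/\eps^2+d^{5/4}/\eps^{3/2})$ copies of $\rho$ suffice to distinguish $\rho\in L$ from $\min_{A\in L}\frac12\|\rho-A\|_1>\eps$.
\end{theorem}

Here the distance is to the subspace, and $A$ need not be a state. For symmetries this changes the distance by at most a factor of~$2$. The worst-case exponent of $d$ for linear hypotheses therefore lies between $6/5$ and $5/4$. We do not determine it, and we make no claim about gate complexity.

The exponent $6/5$ arises as follows. To compare $\rho$ with $\sigma^\T=\bar\sigma$, one can partially transpose the Hilbert--Schmidt observable of~\cite{BOW19}. Its variance then acquires a term $d\tr(\rho\sigma^\T)/n^2$, which is large when the states have large eigenvalues. We instead estimate $\|f(\rho)-f(\sigma^\T)\|_2^2$, for a polynomial $f$ of degree $t$ that damps eigenvalues above $1/t$. This reduces the term to $d/(tn^2)$, and $t$ can be as large as $\sqrt n$. Equating $d/n^{5/2}$ with the squared signal $(\eps^2/d)^2$ gives the rate. The lower bound hides the signal behind about $\sqrt n$ large eigenvalues.

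\subsection{Outline of the remainder of the paper}

Section~\ref{sec:prior} discusses earlier work. Section~\ref{sec:prelim} describes the structure of symmetry groups and proves a second-moment formula used in both upper and lower bounds. Section~\ref{sec:unitary} proves the first part of Theorem~\ref{thm:main}, and Sections~\ref{sec:upper} and~\ref{sec:lower} prove the second. Section~\ref{sec:linear} proves Theorem~\ref{thm:linear}.

\section{Prior work on quantum and classical testing}\label{sec:prior}

\subsection{Prior quantum testing and estimation}

\paragraph{Unitary symmetries.} The closest work is~\cite{BOW19}. Running its equality test on $\rho$ and the group average of $\rho$ gives $O(d/\eps^2)$ for every unitary group. The first part of Theorem~\ref{thm:main} is a short refinement of this observation and of the following lower bound, which is the only testing result we use without proof.

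\begin{theorem}[\cite{OW15}]\label{thm:ow}
For even $k$ and $0<\eta\le1/2$, it takes $\Omega(k/\eta^2)$ copies to distinguish $I/k$ from the class of states with $k/2$ eigenvalues $(1+2\eta)/k$ and $k/2$ eigenvalues $(1-2\eta)/k$.
\end{theorem}

Circuits for testing unitary symmetries, including tests based on Hilbert--Schmidt distance, appear in~\cite{LRW23,BRRW23}.

\paragraph{Antiunitary symmetries.} Testing whether a pure state is real takes $\Omega(\sqrt d)$ copies~\cite{HBK25}; see also~\cite{NAB25,TWZ25}. For mixed states, Theorem~\ref{thm:ow} yields $\Omega(d/\eps^2)$. An equality test that measures one copy at a time also tests $\rho=\bar\sigma$, once its measurements on $\sigma$ are conjugated. Such tests use $\Theta(d^{3/2}/\eps^2)$ copies (see the overview in~\cite{SST26}). We know of no better published bounds for this problem. Time-reversal symmetry of an unknown evolution, a query problem, is studied in~\cite{LDT26}.

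\paragraph{Variance bounds.} The estimators of~\cite{BOW19} are quantum U-statistics, whose Hoeffding decomposition is due to Gu\c{t}\u{a} and Butucea~\cite{GB10}. Bakshi, Singh, and Tan~\cite{BST26} use this decomposition to bound the variance of an estimator for $\tr f(\rho)$ by derivatives of $f$. Corollary~\ref{cor:var} is a Poissonized version of that approach, written using Bargmann's Gaussian norm on entire functions~\cite{Bar61}. Its use in our lower bound follows the idea of Bhattacharyya's higher-order Cram\'er--Rao inequalities~\cite{Bha46}. Superlinear lower bounds for spectral properties were obtained by a different method in~\cite{FOW26}.

\subsection{Prior classical testing}

Equality of two unknown distributions on $[d]$ can be tested with $\Theta(\sqrt d/\eps^2+d^{2/3}/\eps^{4/3})$ samples~\cite{BFR13,Val11,CDVV14}. We borrow from these papers the idea of concealing a discrepancy behind heavy elements shared by both distributions. We also borrow from Diakonikolas and Kane~\cite{DK16} the use of a preliminary sample to reweight the domain. We apply it only to the known blocks of a symmetry. Within a block, the eigenvectors with large eigenvalues are never learned.

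\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_p$ for Schatten norms, $\langle A,B\rangle=\tr(A^\dagger B)$, and $\Dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The letters $c,C$ denote positive universal constants. Repetition reduces the error probability of a tester to any desired constant. All our testers end with the following use of Chebyshev's inequality.

\begin{fact}\label{fact:cheb}
If an unbiased estimator of $F\ge0$ has standard deviation at most $\max\{F,F_0\}/20$, then comparing it with $F_0/2$ distinguishes $F=0$ from $F\ge F_0$ with error probability at most $.01$.
\end{fact}

\subsection{Symmetry groups}\label{sec:structure}

For Hermitian $A$, let $\cE A=\int_\Gamma gAg^{-1}\,dg$. This is the orthogonal projection onto the invariant matrices, and it contracts all Schatten norms. Thus $\cE\rho$ is an invariant state, and
\begin{equation}\label{eq:avg}
\|\rho-\cE\rho\|_1\le2\|\rho-A\|_1\quad\text{for every invariant }A.
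\end{equation}

Suppose $\Gamma$ contains an antiunitary $\Theta$. We recall the threefold classification of Wigner and Dyson~\cite{Dys62}. The unitaries in $\Gamma$ form a subgroup $\Gamma_0$ of index two, with averaging map $\cE_0$ and commutant $\bigoplus_i\C^{m_i\times m_i}\otimes I_{k_i}$. We identify a $\Gamma_0$-invariant state $\bigoplus_i\rho_i\otimes I/k_i$ with $\bigoplus_i\rho_i$. Both directions of this identification are implemented by channels.

Conjugation by $\Theta$ is an antilinear $*$-automorphism $\vartheta$ of the commutant, and $\vartheta^2=\mathrm{id}$ because $\Theta^2\in\Gamma_0$. Hence $\vartheta(A)=U\bar AU^\dagger$ for a unitary $U$ permuting the blocks $\C^{m_i}$, and $\cE=\frac12(\mathrm{id}+\vartheta)\cE_0$. A block of size $m$ is either exchanged with another of the same size, or is acted on by an antiunitary with square $+1$ or $-1$. In the last case $m$ is even. An exchanged pair contributes $m^2$ to $D$, and a fixed block contributes $m(m\pm1)/2$. Therefore
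\begin{equation}\label{eq:D}
\tfrac14\sum_im_i^2\le D\le\sum_im_i^2,\qquad D\le\tfrac12d(d+1)\le\tfrac34d^2.
\end{equation}

\begin{definition}
In \emph{conjugate testing with block sizes $(m_i)$}, one is given copies of two states $\rho,\sigma$, both block diagonal on $\bigoplus_i\C^{m_i}$. The task is to distinguish $\rho=\sigma^\T$ from $\Dtr(\rho,\sigma^\T)>\eps$.
\end{definition}

\subsection{Poisson samples and second moments}

For $\rho\succeq0$, not necessarily normalized, a \emph{Poisson sample of rate $n$} consists of $N\sim\mathrm{Poi}(n\tr\rho)$ copies of $\rho/\tr\rho$. When $\tr\rho=O(1)$, it can be produced from $O(n)$ copies, except with small constant probability. If $\rho$ is block diagonal, measuring the block labels splits the sample into independent Poisson samples of the blocks. We handle two states by sampling $\rho\oplus\sigma$.

An observable on a Poisson sample is a sequence $\cO=(\cO_N)$ of Hermitian operators on $(\C^d)^{\otimes N}$. We assume their norms grow at most exponentially. The mean
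\[
G(\rho)=\E_\rho[\cO]=e^{-n\tr\rho}\sum_N\frac{n^N}{N!}\tr(\cO_N\rho^{\otimes N})
\]
then extends to an entire function of the complex matrix $\rho$. All Gaussians below are centered, complex, and circularly symmetric.

\begin{lemma}\label{lem:second}
Let $\rho=AA^\dagger$, where $A$ may be rectangular. Let $Y$ have the shape of $A$ and independent Gaussian entries of variance $1/n$. Then
$\E|G(\rho+YA^\dagger)|^2\le\E_\rho[\cO^2]$,
with equality if every $\cO_N$ is invariant under permutations of the copies.
\end{lemma}
\begin{proof}
Put $W=A+Y$. Then
\[
G(\rho+YA^\dagger)=e^{-n\langle A,W\rangle}\sum_N\frac{n^N}{N!}\langle\cO_NA^{\otimes N},W^{\otimes N}\rangle.
\]
The law of $W$ has density $\exp(2n\,\mathrm{Re}\langle A,W\rangle-n\tr\rho)$ with respect to that of $Y$. Tensor powers of $Y$ of different degrees are orthogonal, and $Y^{\otimes N}$ has covariance $N!\,n^{-N}\Pi_{\mathrm{sym}}$. Thus
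\[
\E|G(\rho+YA^\dagger)|^2=e^{-n\tr\rho}\sum_N\frac{n^N}{N!}\|\Pi_{\mathrm{sym}}(\cO_NA^{\otimes N})\|_2^2.
\]
Finally, $\|\cO_NA^{\otimes N}\|_2^2=\tr(\cO_N^2\rho^{\otimes N})$, and the tensor $\cO_NA^{\otimes N}$ is symmetric when $\cO_N$ is permutation invariant.
\end{proof}

\begin{corollary}\label{cor:var}
Let $F$ be a polynomial in the entries of a matrix, real on Hermitian matrices. From a Poisson sample of rate $n$, there is an unbiased estimator of $F(\rho)$ with variance
$\E|F(\rho+H)-F(\rho)|^2$, where $H=Y\rho^{1/2}$.
\end{corollary}
\begin{proof}
Write $F(\rho)=\sum_k\tr(K_k\rho^{\otimes k})$ with $K_k$ Hermitian. Let $\cO_N$ be the sum of $n^{-k}K_k$ over all $k$ and all ordered $k$-tuples of distinct copies. Then $G=F$. Apply Lemma~\ref{lem:second}, noting that $\E F(\rho+H)=F(\rho)$ by circular symmetry.
\end{proof}

Since $\Pi_{\mathrm{sym}}\preceq I$, every complex $k$-linear form $\Lambda$ satisfies the decoupling inequality
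\begin{equation}\label{eq:decouple}
\E|\Lambda(H,\dots,H)|^2\le k!\,\E|\Lambda(H_1,\dots,H_k)|^2,
\end{equation}
where $H_1,\dots,H_k$ are independent copies of $H$.

\section{Unitary symmetries}\label{sec:unitary}

We begin with a lower bound valid for both kinds of group.

\begin{lemma}\label{lem:baseline}
Suppose $\Gamma$ preserves a subspace $W$ of dimension $k\ge2$, and the invariant Hermitian operators on $W$ form a space of dimension at most $3k^2/4$. Then $n(\Gamma,\eps)=\Omega(k/\eps^2)$ for $\eps\le1/130$.
\end{lemma}
\begin{proof}
Let $Z$ be a Haar-random conjugate of a Hermitian operator on $W$ with $\lfloor k/2\rfloor$ eigenvalues $+1$, equally many $-1$, and one $0$ if $k$ is odd. Conjugation acts irreducibly on traceless Hermitian operators, so $Z$ is isotropic in that space. Hence $\E\|Z-\cE Z\|_2^2\ge\|Z\|_2^2/4\ge k/8$. As $\|Z-\cE Z\|_2^2\le k$, it is at least $k/16$ with probability at least $1/16$. In that event $\|Z-\cE Z\|_1\ge k/32$, because $\|Z-\cE Z\|_\infty\le2$. By~\eqref{eq:avg}, the state $(I_W+2\eta Z)/k$ is then at distance at least $\eta/64$ from the invariant states.

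Set $\eta=65\eps$. Given an instance of Theorem~\ref{thm:ow} in dimension $2\lfloor k/2\rfloor$, embed it in $W$, mixing in the remaining basis state with weight $1/k$ if $k$ is odd. Apply one Haar-random unitary to a batch of copies. The maximally mixed instance becomes the invariant state $I_W/k$, and any other instance becomes $(I_W+2\eta Z)/k$. An amplified symmetry tester, run on $O(1)$ batches, distinguishes these cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If $b=0$, all states are invariant. Otherwise, let $V$ be a subspace of dimension $d-b$ on which $\Gamma$ acts by scalars.

Put $\Delta=\rho-\cE\rho$ and $F(\rho)=\tr\Delta^2$. Then
\[
F(\rho+H)-F(\rho)=2\tr(\Delta H)+\tr H^2-\int_\Gamma\tr(HgHg^\dagger)\,dg.
\]
We have $\E|\tr(\Delta H)|^2=\tr(\rho\Delta^2)/n\le F/n$, and~\eqref{eq:decouple} gives $\E|\tr(HgHg^\dagger)|^2\le2/n^2$. The variance is thus $O(F/n+1/n^2)$, as in~\cite{BOW19}. The compression of $\Delta$ to $V$ is zero, so $\Delta$ has rank at most $2b$. A far state therefore has $F\ge2\eps^2/b$, and $O(b/\eps^2)$ copies suffice.

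For the lower bound, let $W$ be the sum of $V^\perp$ and a subspace of $V$ of dimension $\min\{b,d-b\}$. It is invariant and has dimension $k\ge\max\{b,2\}$. Every irreducible representation has multiplicity at most $k/2$ in $W$: for one-dimensional representations this follows from the maximality of $V$, and for the others it is automatic. The squared multiplicities therefore sum to at most $k^2/2$, and Lemma~\ref{lem:baseline} applies.
\end{proof}

\section{Antiunitary symmetries: the tester}\label{sec:upper}

\subsection{A damped Hilbert--Schmidt distance}

\begin{definition}
For an integer $t\ge1$, let
\[
f(x)=f_t(x)=\frac1{\sqrt t}\sum_{j=1}^t\frac{1-(1-x)^j}{j^{3/2}}.
\]
\end{definition}

This polynomial is of order $x$ below $1/t$ and of order $\sqrt{x/t}$ above it. We write $f[x_0,\dots,x_k]$ for its divided differences. By the Hermite--Genocchi formula, $k!\,f[x_0,\dots,x_k]$ is the average of $f^{(k)}$ at a uniformly random convex combination of the $x_i$.

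\begin{lemma}\label{lem:f}
For arguments in $[0,1]$, $k\ge1$, and $0\le i\le k$,
\begin{gather}
(x-y)^2\le4\bigl(1+2t(x+y)\bigr)(f(x)-f(y))^2,\label{eq:flower}\\
|f[x_0,\dots,x_k]|\le\frac{2t^{k-1}}{k!},\qquad
x_i\,f[x_0,\dots,x_k]^2\le\frac{16k\,t^{2k-3}}{k!^2}.\label{eq:fupper}
\end{gather}
\end{lemma}
\begin{proof}
In $f'(x)=t^{-1/2}\sum_jj^{-1/2}(1-x)^{j-1}$, keep the terms with $j\le J=\min\{t,\lceil1/(2x)\rceil\}$. Each has $(1-x)^{j-1}\ge1/2$. So $f'(x)^2\ge J/(4t)\ge1/(4(1+2tx))$, which gives~\eqref{eq:flower}.

On $[0,1]$, the derivative $f^{(k)}$ has constant sign, and $|f^{(k)}|$ is nonincreasing and at most $t^{-1/2}\sum_{j\le t}j^{k-3/2}\le2t^{k-1}$. This gives the first bound in~\eqref{eq:fupper}. It also shows that, for the second, we may set all arguments other than $x=x_i$ to zero. If $k\ge2$, then $xf[x,0,\dots,0]$ is the difference of two divided differences of order $k-1$ with the same sign. Its absolute value is at most $2t^{k-2}/(k-1)!$, and we multiply this by the first bound. If $k=1$, we need $f(x)^2\le16x/t$, which follows from
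$\sqrt t\,f(x)\le\int_0^\infty s^{-3/2}\min\{1,sx\}\,ds=4\sqrt x$.
\end{proof}

Until Section~\ref{sec:blocks} we work in one block. Let $\rho,\sigma$ be positive $m\times m$ matrices of trace at most~$1$. Put
\[
\tau=\sigma^\T,\qquad w=\tr\rho+\tr\sigma,\qquad F=\tr\bigl((f(\rho)-f(\tau))^2\bigr).
\]
Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be orthonormal systems of eigenpairs for $\rho$ and $\tau$.

\begin{proposition}\label{prop:sound}
$\|\rho-\tau\|_1^2\le4(m+2tw)F$.
\end{proposition}
\begin{proof}
Choose a unitary $U$ with $\|\rho-\tau\|_1=\langle U,\rho-\tau\rangle$. We have $u_i^\dagger(\rho-\tau)v_j=(\alpha_i-\beta_j)u_i^\dagger v_j$ and $F=\sum_{ij}(f(\alpha_i)-f(\beta_j))^2|u_i^\dagger v_j|^2$. By~\eqref{eq:flower} and Cauchy--Schwarz,
\[
\|\rho-\tau\|_1^2\le4F\sum_{ij}|u_i^\dagger Uv_j|^2\bigl(1+2t(\alpha_i+\beta_j)\bigr)=4F(m+2tw).\qedhere
\]
\end{proof}

\subsection{Analyzing the variance}

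\begin{proposition}\label{prop:var}
Put $\lambda=wt^2/n$. The estimator of $F$ from a Poisson sample of $\rho\oplus\sigma$ has variance at most
\[
Ce^{C\lambda}\Bigl(\frac F{nt}+\frac{mw}{n^2t}+\frac{w^2}{n^2}\Bigr).
\]
\end{proposition}
\begin{proof}
In Corollary~\ref{cor:var}, $\rho$ is perturbed by $H=Y\rho^{1/2}$. Because of the transpose, $\tau$ is perturbed by an independent matrix $H'=\tau^{1/2}Y'$. In the respective eigenbases the entries are independent, with $\E|H_{ii'}|^2=\alpha_{i'}/n$ and $\E|H'_{jj'}|^2=\beta_j/n$.

Write $f(\rho+H)-f(\rho)=A=\sum_{k\ge1}A_k$ and $f(\tau+H')-f(\tau)=B=\sum_{l\ge1}B_l$, grouping terms by degree. The usual divided-difference expansion, which can be checked on monomials, is
\[
(A_k)_{i_0i_k}=\sum_{i_1,\dots,i_{k-1}}f[\alpha_{i_0},\dots,\alpha_{i_k}]H_{i_0i_1}\cdots H_{i_{k-1}i_k},
\]
and likewise for $B_l$. With $K=f(\rho)-f(\tau)$, the change in $F$ is
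\begin{equation}\label{eq:change}
2\tr(KA)-2\tr(KB)+\tr A^2+\tr B^2-2\tr(AB).
\end{equation}
Define
\[
a_k=\frac{4w}n\frac{\lambda^{k-1}}{k!},\qquad b_k=\frac{16}{nt}\frac{\lambda^{k-1}}{(k-1)!}.
\]
By~\eqref{eq:fupper}, these bound $k!\,n^{-k}w^kf[x_0,\dots,x_k]^2$ and $k!\,n^{-k}w^{k-1}x_if[x_0,\dots,x_k]^2$, respectively.

We apply~\eqref{eq:decouple} to each term, after which different index sequences are orthogonal. First,
\[
\E|\tr(KA_k)|^2\le\frac{k!}{n^k}\sum_{i_0,\dots,i_k}|K_{i_ki_0}|^2f[\alpha_{i_0},\dots,\alpha_{i_k}]^2\alpha_{i_1}\cdots\alpha_{i_k}\le b_kF,
\]
where $\alpha_{i_k}$ is absorbed into the divided difference. The same bound holds for $\tr(KB_k)$, absorbing $\beta_{j_0}$. In $\tr(A_kA_l)$, each of the $k+l$ indices carries one eigenvalue, so
$\E|\tr(A_kA_l)|^2\le\binom{k+l}ka_ka_l\le2^{k+l}a_ka_l$.
The same holds for $\tr(B_kB_l)$. For the mixed term, decoupling $H$ and $H'$ separately gives
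\begin{multline*}
\E|\tr(A_kB_l)|^2\le\frac{k!\,l!}{n^{k+l}}\sum f[\alpha_{i_0},\dots,\alpha_{i_k}]^2f[\beta_{j_0},\dots,\beta_{j_l}]^2\\
\times\alpha_{i_1}\cdots\alpha_{i_k}\,\beta_{j_0}\cdots\beta_{j_{l-1}}\,|u_{i_k}^\dagger v_{j_0}|^2\,|v_{j_l}^\dagger u_{i_0}|^2\le m\,b_ka_l.
\end{multline*}
Here we again absorbed $\alpha_{i_k}$. The first overlap then sums to $1$ over $i_k$, and the second sums to $m$ over $i_0,j_l$.

Finally, $\sum_k\sqrt{2^ka_k}\le Ce^{C\lambda}\sqrt{w/n}$ and $\sum_k\sqrt{b_k}\le Ce^{C\lambda}/\sqrt{nt}$. The triangle inequality in $L^2$, applied to~\eqref{eq:change}, completes the proof.
\end{proof}

\subsection{Consequences for testing}\label{sec:blocks}

The blocks have unknown weights and may have very different sizes. We combine them into a single statistic.

\begin{theorem}\label{thm:conj-upper}
Let $\sum_im_i\le d$ and $S=\sum_im_i^2$. Conjugate testing with block sizes $(m_i)$ can be done with $O(d/\eps^2+S^{3/5}/\eps^{8/5})$ copies.
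\end{theorem}
\begin{proof}
Let $n=C_1(d/\eps^2+S^{3/5}/\eps^{8/5})$ and $\mu=\min\{1,\kappa\sqrt{n/S}\}$. We choose the constant $\kappa$ small and then $C_1$ large. Put $w_i=\tr\rho_i+\tr\sigma_i$, so that $\sum_iw_i=2$. A first Poisson sample gives block counts $N_i\sim\mathrm{Poi}(nw_i)$. Define
\[
q_i=\frac{N_i+1}n+\frac{m_i^2}S,\qquad c_i=\frac{m_i}{q_i},\qquad t_i=\lceil\mu c_i\rceil.
\]
From a second sample, estimate $F=\sum_ic_iF_i$, where $F_i$ is the statistic of block $i$ with $t=t_i$. If $\rho=\sigma^\T$, then $F=0$.

Put $x_i=w_i/q_i$ and $\Lambda_i=e^{x_i/32}$. For $x\ge2$, the event $x_i>x$ requires both $nw_i>x$ and $N_i<nw_i/2$. By the Poisson lower-tail bound it has probability at most $e^{-x/8}$. Hence $\E\Lambda_i^2=O(1)$. By Markov's inequality, with probability $.99$ the first sample satisfies
\[
\sum_iq_i=O(1),\qquad\sum_i\Lambda_im_i^2=O(S),\qquad\max_i\Lambda_i=O(\sqrt d).
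\]
Fix such a sample. Proposition~\ref{prop:sound} and Cauchy--Schwarz give
\[
\|\rho-\sigma^\T\|_1^2\le4F\sum_i\frac{m_i+2t_iw_i}{c_i}\le4F\sum_i\bigl(q_i+2w_i(1+q_i)\bigr)=O(F).
\]
Thus $F=\Omega(\eps^2)$ in the far case.

Since $q_i\ge m_i^2/S$, we have $\lambda_i=w_it_i^2/n\le2\kappa^2x_i+4$. For small $\kappa$, it follows that $e^{C\lambda_i}(1+x_i)^2=O(\Lambda_i)$. The block estimators are independent and $c_i/t_i\le1/\mu$. By Proposition~\ref{prop:var}, the total variance is
\[
O\Bigl(\sum_i\Lambda_i\Bigl(\frac{c_iF_i}{n\mu}+\frac{m_i^2}{n^2\mu}\Bigr)\Bigr)
=O\Bigl(\frac{\sqrt d\,F}{n\mu}+\frac S{n^2\mu}\Bigr).
\]
Using $S\le d^2$, we have $n\mu\ge\min\{n,\kappa n^{3/2}/d\}$ and $n^2\mu/S\ge\min\{n^2/d^2,\kappa n^{5/2}/S^{3/2}\}$. For large $C_1$ these exceed any desired constant multiples of $\sqrt d/\eps^2$ and $1/\eps^4$, respectively. Fact~\ref{fact:cheb} applies.
\end{proof}

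\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}, part 2]
Let $\varrho=\cE_0\rho$, viewed as a state on $\bigoplus_i\C^{m_i}$. From a copy of $\rho$ we can prepare a copy of $\varrho$, or of the block-diagonal state $\sigma=\bar U\varrho U^\T$, which satisfies $\sigma^\T=\vartheta(\varrho)$. We have
\[
\Dtr(\rho,\cE\rho)\le\Dtr(\rho,\cE_0\rho)+\tfrac12\Dtr(\varrho,\sigma^\T),
\]
and both terms on the right vanish if $\rho$ is invariant. Run the tester for $\Gamma_0$ with accuracy $\eps/4$ and the conjugate tester with accuracy $\eps$, both amplified, and accept if both accept. Correctness follows from~\eqref{eq:avg}, and the copy bound from~\eqref{eq:D}.
\end{proof}

\section{Antiunitary symmetries: the lower bound}\label{sec:lower}

\subsection{A family of random instances}

Fix block sizes $m_i\ge4$, put $S=\sum_im_i^2$, and fix a rate $n\ge\sum_im_i$. For $\theta\in[1/2,1]$ we construct random positive block-diagonal matrices $\rho$ and $\tau$, independently in each block. The input to the tester will be $\rho\oplus\sigma$, where $\sigma=\tau^\T$.

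In a block of size $m$, with the index $i$ suppressed, put
\[
w=m^2/S,\qquad s=\lfloor m/4\rfloor,\qquad h^*=\bigl\lceil\max\{\sqrt{24nw},\sqrt m\}\bigr\rceil.
\]
Let $h=h^*$ if $h^*\le s$, and $h=0$ otherwise. Take independent standard Gaussian vectors $x_1,\dots,x_h$, $z_1,\dots,z_s$, $g_1,\dots,g_s$ in $\C^m$, and set $z'_\ell=\theta z_\ell+\sqrt{1-\theta^2}\,g_\ell$. The blocks are
\begin{equation}\label{eq:ensemble}
\rho_i=u\sum_{c=1}^hx_cx_c^\dagger+v\sum_{\ell=1}^sz_\ell z_\ell^\dagger,\qquad
\tau_i=u\sum_{c=1}^hx_cx_c^\dagger+v\sum_{\ell=1}^sz'_\ell z_\ell'^\dagger,
\end{equation}
where $v=w/(ms)$ and, if $h>0$, $u=w/(mh)\ge v$. At $\theta=1$ we have $\rho=\tau$.

\begin{lemma}\label{lem:far}
There is a universal $c_0>0$ such that, with probability at least $c_0$,
$\Dtr(\rho/\tr\rho,\tau/\tr\tau)>c_0\sqrt{1-\theta^2}$.
\end{lemma}
\begin{proof}
In one block, let $\Pi$ project onto the span of the $x_c$ and $z_\ell$, whose dimension is $h+s\le m/2$. Let $N$ have columns $(I-\Pi)g_\ell$, let $W$ have columns $\Pi z'_\ell$, and put $M=NW^\dagger$. Then
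\[
(I-\Pi)\rho_i\Pi=0,\qquad(I-\Pi)\tau_i\Pi=v\sqrt{1-\theta^2}\,M.
\]
Given the $x_c$ and $z_\ell$, the matrices $N$ and $W$ are independent. With $m'=m-h-s$, the Wishart moments are $\E N^\dagger N=m'I$ and $\E(N^\dagger N)^2=m'(m'+s)I$. Also $\theta^2ms\le\E\|W\|_2^2\le ms$ and $\E\|W\|_4^4\le sm(m+s)$. Hence
\[
m^2s/8\le\E\|M\|_2^2\le m^2s,\qquad
\E\|M\|_4^4\le\E\tr\bigl((N^\dagger N)^2(W^\dagger W)^2\bigr)\le2m^4s.
\]
H\"older's inequality gives $\E\|M\|_1\ge(\E\|M\|_2^2)^{3/2}/(\E\|M\|_4^4)^{1/2}\ge ms/32$. Since $M$ has rank at most $s$, we also have $\E\|M\|_1^2\le m^2s^2$.

Thus $X=\sum_iv_i\|M_i\|_1$ has $\E X\ge1/32$ and $\E X^2\le1$. By Paley--Zygmund, $X\ge1/64$ with probability at least $2^{-12}$. Since $\E\tr\tau\le2$, we have $\tr\tau>2^{14}$ with probability at most $2^{-13}$. The distance in the lemma is at least $\sqrt{1-\theta^2}\,X/(2\tr\tau)$, and the claim follows.
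\end{proof}

Fix any test on a rate-$n$ Poisson sample of $\rho\oplus\tau^\T$. Let $G(\rho,\tau)$ be its acceptance probability, and let $p(\theta)=\E G(\rho,\tau)$. The next two subsections prove the following.

\begin{proposition}\label{prop:slope}
$|p'(\theta)|=O(n^{5/4}/S^{3/4})$ for $1/2<\theta<1$.
\end{proposition}

\subsection{Exchanging light and heavy columns}

Write $\partial[A]$ and $\partial'[A]$ for the derivatives of the entire function $G$ in direction $A$, in its first and second arguments. In a product of these operators, all directions are held fixed. At positive arguments, the defining series gives $|G(\rho+A,\tau+B)|\le e^{2n(\|A\|_1+\|B\|_1)}$. By Cauchy's estimates, each derivative of $G$ is therefore bounded on the positive cone. This justifies the Gaussian differentiations and integrations by parts below.

Work in one block, with standard basis $e_1,\dots,e_m$. Choose a pair $(z,z')=(z_\ell,z'_\ell)$ and distinct labels $c_1,\dots,c_j\in[h]$. Put $y_0=e_a$, $y_k=x_{c_k}$ for $k\ge1$, and $\zeta=uz'-\theta vz$. Let
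\[
\mathcal C_j=\partial'[y_1y_0^\dagger]\,\partial'[y_2y_1^\dagger]\cdots\partial'[y_jy_{j-1}^\dagger],\qquad\mathcal C_0=1,
\]
and define
\begin{align*}
R_j&=\sum_a\E\,\partial[e_az^\dagger]\,\partial'[z'y_j^\dagger]\,\mathcal C_jG&&(0\le j\le h),\\
P_j&=\sum_a\E\,\partial[e_ay_j^\dagger]\,\mathcal C_jG&&(1\le j\le h),\\
Q_j&=\sum_a\E\,\partial[e_az^\dagger]\,\partial[\zeta y_j^\dagger]\,\mathcal C_jG&&(1\le j\le h).
\end{align*}
By exchangeability, these numbers do not depend on the chosen labels.

Differentiating a Gaussian expectation in the correlation of $z$ and $z'$ applies the operator $\sum_a(\partial_{z_a}\partial_{\bar z'_a}+\partial_{\bar z_a}\partial_{z'_a})$ to the integrand. The contribution of this block to $p'(\theta)$ is therefore
\begin{equation}\label{eq:derivative}
2sv^2\,\mathrm{Re}\,R_0.
\end{equation}

\begin{lemma}\label{lem:exchange}
For $1\le j\le h$, we have $R_{j-1}=\theta P_j-Q_j-(u-v)R_j$.
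\end{lemma}
\begin{proof}
Let $x=y_j$, and consider the first-order operator
\[
\cV=\sum_{b=1}^m\Bigl(z'_b\,\partial_{x_b}-\bar x_b\,(\theta\,\partial_{\bar z_b}+\partial_{\bar z'_b})\Bigr).
\]
For a function $\phi$ of the Gaussian vectors, integration by parts turns each of the two halves of $\E\cV\phi$ into $\sum_b\E[z'_b\bar x_b\phi]$. So $\E\cV\phi=0$. Directly,
\[
\cV x=z',\qquad\cV z^\dagger=-\theta x^\dagger,\qquad\cV\rho=\zeta x^\dagger,\qquad\cV\tau=(u-v)z'x^\dagger.
\]
Take $\phi=\sum_a\partial[e_az^\dagger]\,\mathcal C_jG$. The labels are distinct, so $x$ occurs just once among the directions. The four displayed derivatives contribute $R_{j-1}$, $-\theta P_j$, $Q_j$, and $(u-v)R_j$ to $\E\cV\phi$, respectively.
\end{proof}

\subsection{Bounding the derivatives}

Write $\rho\oplus\sigma=AA^\dagger$, where the columns of $A$ are the vectors $\sqrt u\,x_c,\sqrt v\,z_\ell$ on the $\rho$ side and $\sqrt u\,\bar x_c,\sqrt v\,\bar z'_\ell$ on the $\sigma$ side, from all blocks. For a nonempty set $J$ of columns from one block, define a tensor $T_J\in(\C^m)^{\otimes J}$ as follows. Its entry $(a_y)_{y\in J}$ is obtained by applying to $G$ the derivative $\partial[e_{a_y}y^\dagger]$ for each $\rho$-column $y\in J$, and $\partial'[\bar ye_{a_y}^\dagger]$ for each $\sigma$-column $y\in J$.

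This entry is the coefficient of $\prod_{y\in J}Y_{a_y,y}$ in the Gaussian perturbation of Lemma~\ref{lem:second}. Distinct monomials in $Y$ are orthogonal, and the acceptance operator satisfies $\cO^2\preceq I$. Consequently,
\begin{equation}\label{eq:bessel}
\sum_iE_i\le1,\qquad\text{where }E_i=\E\sum_{\emptyset\ne J\text{ in block }i}n^{-|J|}\|T_J\|^2.
\end{equation}

\begin{lemma}\label{lem:bounds}
Let $h^{\downarrow j}=h(h-1)\cdots(h-j+1)$. In block $i$,
\[
|R_j|^2\le E_i\frac{n^{j+2}m(2m)^j}{s\,h^{\downarrow j}\,v^2u^j},\qquad
|P_j|^2,\ |Q_j|^2\le E_i\frac{n^{j+1}m(2m)^{j-1}}{h^{\downarrow j}\,u^{j+1}}.
\]
\end{lemma}
\begin{proof}
Average the definition of $R_j$ over its $sh^{\downarrow j}$ labelings. Group together the $j!$ orderings of the same set of heavy labels with the same $\ell$. Each group uses one tensor $T_J$, with one $\rho$-slot and $j+1$ $\sigma$-slots, and different groups use different $J$. The group contributes $v^{-1}u^{-j/2}$ times the contraction of $T_J$ with
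\[
\xi_J=\sum_\pi\sum_ae_a\otimes\mathcal P(\pi)\Bigl(e_a\otimes\bigotimes_c\bar x_c\Bigr).
\]
Here $c$ runs over the chosen set, $\mathcal P(\pi)$ permutes the $j+1$ factors, and $\pi$ runs over $j!$ permutations. These permutations are distinct, because the assignment of vectors to slots determines the ordering.

The $x_c$ are independent with identity covariance, so the cross term of $\pi$ and $\pi'$ in $\E\|\xi_J\|^2$ equals $\tr\mathcal P(\pi^{-1}\pi')=m^{\#\mathrm{cycles}(\pi^{-1}\pi')}$. Extending the sum over $\pi'$ to the whole symmetric group gives
\[
\E\|\xi_J\|^2\le j!\,m(m+1)\cdots(m+j)\le j!\,m(2m)^j.
\]
Cauchy--Schwarz now yields
\[
sh^{\downarrow j}|R_j|\le v^{-1}u^{-j/2}\,(n^{j+2}E_i)^{1/2}\,\bigl(sh^{\downarrow j}m(2m)^j\bigr)^{1/2},
\]
which is the first claim.

For $P_j$ there are $h^{\downarrow j}$ labelings, one $\rho$-slot, and $j$ $\sigma$-slots, and the normalization is $u^{-(j+1)/2}$. The $\rho$-slot determines $c_j$, so the groups have size $(j-1)!$. The same computation gives $\E\|\xi_J\|^2\le(j-1)!\,m(2m)^{j-1}$, and hence the stated bound.

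For $Q_j$ there are $s$ times as many labelings, one more $\rho$-slot, and an extra normalization $v^{-1/2}$. The tensor $\xi_J$ gains a factor $\zeta$, which is independent of the $x_c$ and has $\E\|\zeta\|^2=m(u^2-2\theta^2uv+\theta^2v^2)\le mu^2$. The bound for $|P_j|^2$ is therefore multiplied by at most $nmu^2/(sv)=nw/h^2\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Consider a block with $h>0$. We have $h^{\downarrow j}\ge(h/e)^j$ and $2enmu/h=2enw/h^2\le1/4$. Lemma~\ref{lem:bounds} gives
\[
sv^2u^j|R_j|\le2^{-j}\sqrt{E_i}\,\frac{nw}{\sqrt{ms}},\qquad
sv^2u^{j-1}\max\{|P_j|,|Q_j|\}\le2^{1-j}\sqrt{eE_i}\,\frac{nw\sqrt h}{s\sqrt m}.
\]
Iterating Lemma~\ref{lem:exchange},
\[
R_0=\sum_{j=1}^h(v-u)^{j-1}(\theta P_j-Q_j)+(v-u)^hR_h.
\]
Since $|v-u|\le u$ and $2^{-h}\sqrt s\le2^{-h}h\le1$, we obtain
\[
sv^2|R_0|\le8\sqrt{E_i}\,\frac{nw\sqrt{h^*}}{s\sqrt m}.
\]
This also holds when $h=0$, by the case $j=0$ of Lemma~\ref{lem:bounds}, because then $h^*>s$.

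Now sum~\eqref{eq:derivative} over the blocks. Using~\eqref{eq:bessel}, Cauchy--Schwarz, $s_i\ge m_i/7$, and $w_i=m_i^2/S$, we get
\[
|p'(\theta)|^2\le C\frac{n^2}{S^2}\sum_im_ih_i^*.
\]
Finally, $h_i^*=O(m_i\sqrt{n/S}+\sqrt{m_i})$ and $\sum_im_i^{3/2}\le(S\sum_im_i)^{1/2}\le\sqrt{nS}$. The last sum is therefore $O(\sqrt{nS})$.
\end{proof}

\subsection{Consequences for testing}

\begin{theorem}\label{thm:conj-lower}
Let $m_i\ge4$, $S=\sum_im_i^2$, and let $\eps$ be at most a sufficiently small universal constant. If a conjugate tester with block sizes $(m_i)$ uses $n_0\ge\sum_im_i$ copies of each state, then $n_0=\Omega(S^{3/5}/\eps^{8/5})$.
\end{theorem}
\begin{proof}
Amplify the tester to error probability $c_0/8$. Run it on a Poisson sample of rate $n=Cn_0$ from the ensemble~\eqref{eq:ensemble}, rejecting if there are too few copies of either state. The average of $k\ge2$ independent unit exponentials has expected reciprocal $k/(k-1)\le2$. By convexity, $\E[1/\tr\rho]$ and $\E[1/\tr\tau]$ are at most~$2$. So for large $C$, a shortage has probability at most $c_0/8$.

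Choose $\theta$ with $c_0\sqrt{1-\theta^2}=\eps$. Then $p(1)\ge1-c_0/4$, while Lemma~\ref{lem:far} gives $p(\theta)\le1-7c_0/8$. The function $p$ is continuous and $1-\theta=O(\eps^2)$. Proposition~\ref{prop:slope} thus implies $\eps^2n^{5/4}/S^{3/4}=\Omega(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}, part 2]
Lemma~\ref{lem:baseline} and~\eqref{eq:D} give $\Omega(d/\eps^2)$. This is enough if $D\le14d$, so assume $D>14d$. In the decomposition of Section~\ref{sec:structure}, discard the blocks with $m_i<8$. They contribute at most $7d$ to $\sum_im_i^2$.

We select subspaces of the remaining blocks that are orthogonal to their images under the antiunitary. From each exchanged pair, take one whole block. In a fixed block with square $+1$, take the span of the vectors $(e_{2k-1}+\mathrm ie_{2k})/\sqrt2$, where $(e_k)$ is an orthonormal basis of fixed vectors. In a fixed block with square $-1$, choose an orthonormal basis of Kramers pairs and take the span of one vector from each pair. The resulting dimensions $d_j$ satisfy $d_j\ge4$, $\sum_jd_j\le d$, and $\sum_jd_j^2=\Omega(D)$.

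Let $\iota$ embed $\bigoplus_j\C^{d_j\times d_j}$ as operators on these subspaces. Given an instance $\rho,\sigma$ of conjugate testing with block sizes $(d_j)$, put
\[
\omega=\tfrac12\bigl(\iota(\rho)+\vartheta\iota(\bar\sigma)\bigr).
\]
The map $\sigma\mapsto\vartheta\iota(\bar\sigma)$ is a complex-linear, trace-preserving $*$-homomorphism, and hence a channel. So we can prepare copies of $\omega$. The images of $\iota$ and $\vartheta\iota$ have orthogonal supports, which gives $\Dtr(\omega,\vartheta\omega)=\Dtr(\rho,\sigma^\T)$. Thus $\omega$ is invariant if $\rho=\sigma^\T$, and it is $\eps$-far from invariant if $\Dtr(\rho,\sigma^\T)>2\eps$. A symmetry tester already uses $\Omega(d)$ copies, so padding it to at least $d$ copies costs a constant factor. Theorem~\ref{thm:conj-lower} now applies.
\end{proof}

\section{Arbitrary linear hypotheses}\label{sec:linear}

\subsection{A regularized chi-squared statistic}

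Section~\ref{sec:upper} used the fact that $f(\rho)$ has every symmetry of $\rho$. A general subspace $L$ is not closed under polynomials, so here we apply the damping to the constraints.

Let $\cK\subseteq\C^{d\times d}$ be the complex span of the Hermitian matrices orthogonal to $L$, and let $\Pi$ be the orthogonal projection onto $\cK$. It commutes with taking adjoints. Write $\mathsf L_A$ and $\mathsf R_A$ for left and right multiplication by $A$.

\begin{definition}
Let $M_A=\frac12\Pi(\mathsf L_A+\mathsf R_A)\Pi$, an operator on $\cK$. For an integer $1\le t\le d$, put
\[
g(x)=\frac1t\sum_{j=0}^{t-1}(1-x)^j,\qquad F(\rho)=\tr\bigl(\Delta\cdot g(M_\rho)(\Delta)\bigr),\qquad\text{where }\Delta=\Pi\rho.
\]
\end{definition}

Then $F$ is a polynomial, real on Hermitian matrices and zero on $L$. For a state $\rho$ we have $0\preceq M_\rho\preceq I$. The Bures $\chi^2$ statistic of~\cite{BOW19} inverts $\frac12(\mathsf L_\sigma+\mathsf R_\sigma)$ at a known state $\sigma$. Ours uses a polynomial substitute for the inverse, taken at the unknown state and within $\cK$.

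\begin{proposition}\label{prop:lin-sound}
If $\min_{A\in L}\frac12\|\rho-A\|_1>\eps$, then $F(\rho)>2\eps^2/d$.
\end{proposition}
\begin{proof}
By duality there is a Hermitian $K\in\cK$ with $\|K\|_\infty\le1$ and $\langle K,\Delta\rangle>2\eps$. Since $(1-x)^t\le1/(1+tx)$, we have $g(x)\ge1/(1+tx)$ on $[0,1]$. By Cauchy--Schwarz,
\[
4\eps^2<F\cdot\langle K,(I+tM_\rho)K\rangle=F\cdot\bigl(\tr K^2+t\tr(\rho K^2)\bigr)\le2dF.\qedhere
\]
\end{proof}

\subsection{Analyzing the variance}

\begin{proposition}\label{prop:lin-var}
Put $\nu=\sqrt{2d/t}\,/n$. If $t^2\nu$ is at most a sufficiently small universal constant, then the estimator of $F$ has standard deviation $O(F\sqrt{t^2\nu}+\sqrt{F\nu}+\nu)$.
\end{proposition}
\begin{proof}
Let $H=Y\rho^{1/2}$ and $Q=I-M_\rho$. Expanding the powers of $Q-M_H$ gives
\[
F(\rho+H)=\frac1t\sum_{k\ge0}(-1)^k\!\!\sum_{\substack{j_0,\dots,j_k\ge1\\j_0+\dots+j_k\le t}}\!\!\bigl\langle\Delta+\Pi H^\dagger,\;Q^{j_0-1}M_HQ^{j_1-1}\cdots M_HQ^{j_k-1}(\Delta+\Pi H)\bigr\rangle.
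\]
Fix $k$ and $j_0,\dots,j_k$. Put $S_i=Q^{(j_i-1)/2}$ and $r_i=t/j_i\ge1$. Both $\Pi\mathsf L_\rho\Pi$ and $\Pi\mathsf R_\rho\Pi$ are at most $2M_\rho$, and $x(1-x)^{j-1}\le1/j$ on $[0,1]$. Therefore
\begin{equation}\label{eq:damp}
S_i\Pi\mathsf L_\rho\Pi S_i\preceq(2/j_i)I,\qquad S_i\Pi\mathsf R_\rho\Pi S_i\preceq(2/j_i)I.
\end{equation}
Expand the two ends of the inner product, and let $q\in\{0,1,2\}$ be the number of ends at which the random term is chosen. Each resulting term is an average of $2^k$ expressions $\langle\eta,B_1\cdots B_k\xi\rangle$, where
\[
\eta\in\{S_0\Delta,\ S_0\Pi H^\dagger\},\qquad
\xi\in\{S_k\Delta,\ S_k\Pi H\},\qquad
B_i\in\{S_{i-1}\Pi\mathsf L_HS_i,\ S_{i-1}\Pi\mathsf R_HS_i\}.
\]
By~\eqref{eq:decouple}, the second moment of such an expression is at most
\begin{equation}\label{eq:chain}
(k+2)!\,\tr\bigl(\Sigma_\eta\,\Phi_1\circ\dots\circ\Phi_k(\Sigma_\xi)\bigr)
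\le(k+2)!\,\|\Sigma_\eta\|_2\,\|\Sigma_\xi\|_2\prod_i\|\Phi_i\|_{2\to2}.
\end{equation}
Here $\Sigma_\xi=\E|\xi\rangle\langle\xi|$, $\Sigma_\eta=\E|\eta\rangle\langle\eta|$, and $\Phi_i(X)=\E B_iXB_i^\dagger$.

We first bound the middle factors. Cauchy--Schwarz applied to $\langle X',\Phi_i(X)\rangle=\E\langle X'B_i,B_iX\rangle$ gives
\[
\|\Phi_i\|_{2\to2}^2\le\|\E B_iB_i^\dagger\|_\infty\,\|\E B_i^\dagger B_i\|_\infty.
\]
We have $\E HH^\dagger=I/n$ and $\E H^\dagger H=d\rho/n$. By~\eqref{eq:damp}, the two norms on the right are at most $1/n$ and $2d/(nj_i)$ for a left multiplication. For a right multiplication they are at most $2d/(nj_{i-1})$ and $1/n$. In both cases, $\|\Phi_i\|_{2\to2}\le\nu\sqrt{r_{i-1}r_i}$.

Next consider an end with index $i\in\{0,k\}$. Viewed as vectors, $H$ and $H^\dagger$ have covariances $\mathsf R_\rho/n$ and $\mathsf L_\rho/n$. A random end thus has $\tr\Sigma\le d/n$ and, by~\eqref{eq:damp}, $\|\Sigma\|_\infty\le2/(nj_i)$. So $\|\Sigma\|_2\le\nu\sqrt{r_i}$. A deterministic end has $\|\Sigma\|_2=\langle\Delta,Q^{j_i-1}\Delta\rangle\le r_iF$, since $\langle\Delta,Q^j\Delta\rangle$ is nonnegative and nonincreasing in $j$.

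The terms with $k=q=0$ sum to $F(\rho)$. By~\eqref{eq:chain}, every other term has $L^2$ norm at most
\[
\sqrt{(k+2)!}\;\nu^{(k+q)/2}F^{1-q/2}\prod_{i=0}^kr_i^{a_i},
\]
where $a_0=a_k=3/4$ and all other $a_i$ equal $1/2$. Comparison with a Dirichlet integral gives, for $k\ge1$,
\[
\frac1t\sum_{j_0+\dots+j_k\le t}\prod_ir_i^{a_i}
\le t^k\int_{x_i>0,\ \sum x_i\le1}\prod_ix_i^{-a_i}\,dx
=t^k\,\frac{\Gamma(1/4)^2\,\Gamma(1/2)^{k-1}}{\Gamma(1+k/2)},
\]
where $\Gamma(\cdot)$ is the gamma function. For $k=0$ the integral equals $4$. Since $\sqrt{(k+2)!}/\Gamma(1+k/2)\le C^{k+1}$, Corollary~\ref{cor:var} bounds the standard deviation by
\[
\sum_{(k,q)\ne(0,0)}C^{k+1}(t^2\nu)^{k/2}\nu^{q/2}F^{1-q/2}.
\]
Summing the geometric series in $k$ proves the proposition.
\end{proof}

\subsection{Consequences for testing}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $t=\min\{d,\lceil\sqrt d/\eps\rceil\}$, and choose the rate $n$ so that $\nu=c\eps^2/d$ for a small constant $c$. Then $t^2\nu\le4c$. By Proposition~\ref{prop:lin-var}, the standard deviation is $O(\sqrt c)\max\{F,2\eps^2/d\}$. Proposition~\ref{prop:lin-sound} and Fact~\ref{fact:cheb} therefore give a tester, and it uses
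\[
O(n)=O\Bigl(\frac{d^{3/2}}{\eps^2\sqrt t}\Bigr)=O\Bigl(\frac d{\eps^2}+\frac{d^{5/4}}{\eps^{3/2}}\Bigr)
\]
copies.
\end{proof}

\begin{thebibliography}{BRRW23}
\small
\bibitem[Bar61]{Bar61} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, I. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem[BFR+13]{BFR13} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~Smith, and P.~White. Testing closeness of discrete distributions. \emph{J. ACM} 60, 2013.
\bibitem[Bha46]{Bha46} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1946.
\bibitem[BOW19]{BOW19} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. \emph{STOC}, 2019. arXiv:1708.06002.
\bibitem[BRRW23]{BRRW23} R.~Bandyopadhyay, A.~Rubin, M.~Radulaski, and M.~Wilde. Efficient quantum algorithms for testing symmetries of open quantum systems. \emph{Open Syst. Inf. Dyn.} 30, 2023.
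\bibitem[BST26]{BST26} A.~Bakshi, A.~V.~Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171.
\bibitem[CDVV14]{CDVV14} S.-O.~Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.
\bibitem[DK16]{DK16} I.~Diakonikolas and D.~Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[Dys62]{Dys62} F.~Dyson. The threefold way. \emph{J. Math. Phys.} 3, 1962.
\bibitem[FOW26]{FOW26} M.~Fanizza, R.~O'Donnell, and C.~Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
\bibitem[GB10]{GB10} M.~Gu\c{t}\u{a} and C.~Butucea. Quantum U-statistics. \emph{J. Math. Phys.} 51, 2010.
\bibitem[HBK25]{HBK25} T.~Haug, K.~Bharti, and D.~E.~Koh. Pseudorandom unitaries are neither real nor sparse nor noise-robust. \emph{Quantum}, 2025. arXiv:2306.11677.
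\bibitem[LDT+26]{LDT26} Z.~Liu, Z.~Du, Y.~Tang, Z.-W.~Liu, J.~Eisert, and I.~Roth. Efficient certification of time-reversal symmetry requires entanglement. arXiv:2610.01555.
\bibitem[LRW23]{LRW23} M.~LaBorde, S.~Rethinasamy, and M.~Wilde. Testing symmetry on quantum computers. \emph{Quantum} 7, 2023.
\bibitem[NAB25]{NAB25} T.~Nemoz, R.~All\'eaume, and P.~Brown. Exact distinguishability between real-valued and complex-valued Haar random quantum states. arXiv:2507.16939.
\bibitem[OW15]{OW15} R.~O'Donnell and J.~Wright. Quantum spectrum testing. \emph{STOC}, 2015. arXiv:1501.05028.
\bibitem[SST26]{SST26} J.~Seyfried, S.~Sen, and M.~Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733.
\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622.
\bibitem[Val11]{Val11} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40, 2011.
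\end{thebibliography}
\end{document}
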